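# ONE LENGTH OR MANY: A SHORT PROOF OF THE SPECTRAL GUARANTEE FOR ORTHOGONAL RANDOM FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random features make kernel ridge regression affordable, and sampling them orthogonally often makes it more accurate. Choromanski, Downey & Boots (2018) explain this with a spectral approximation theorem: for smooth radial kernels in high dimension, orthogonal features admit a strictly smaller bound on the failure probability than independent ones. Their proof compares two moment generating functions through nested power series. In this paper we give a short proof of the theorem. Along a fixed direction, independent Gaussian features behave exactly like orthogonal features that share one random length. The gap between the two generating functions is therefore a sum of covariances in a single scalar, and the mean value theorem identifies its leading term as a positive multiple of a square. The argument covers both tails, is uniform over datasets in a fixed ball, and gives a formula for the improved bound.

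## 1 INTRODUCTION

Many learning algorithms call kernel ridge regression (KRR) as a subroutine. One example is the initialization of predictive state recurrent neural networks. At scale the kernel is replaced by an average of random features (Rahimi & Recht, 2007), and the number of features determines the size of the model. Orthogonal random features (Yu et al., 2016) are a way to reduce this number.

The main result of Choromanski, Downey & Boots (2018, Theorem 2), a paper we refer to as CDB, supports their use in KRR. Nearly all of the difficulty lies in one inequality: the sum of the cosines in an orthogonal block has a smaller moment generating function than the corresponding independent sum. CDB expand the exponential, convert products of cosines into signed sums, and expand each cosine again. They then estimate mixed spherical moments and resum the leading terms.

We prove this inequality without those expansions, in three steps.

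1. The two samplers differ only in whether a $\chi^2$ variable is shared by the block or drawn afresh for each feature.
2. This variable concentrates, so the effect of redrawing it can be read off from first derivatives. By symmetry the result is a positive multiple of a square.
3. The square is nonzero because a Gaussian wrapped around the circle is unimodal.

CDB state the inequality for a fixed pair of points and a fixed positive parameter. Our version is uniform in both. It also includes negative parameters, which the lower tail requires.

## 2 RELATED WORK

Yu et al. (2016) showed that orthogonality reduces the variance for the Gaussian kernel in high dimension. Choromanski et al. (2018) computed the asymptotic gain for other radial kernels and drew spectral consequences. Exact second moment formulas were given by Reid et al. (2023) and, for vectors of fixed length, by Demni & Kadri (2024). These are variance comparisons, and they do not order the generating functions at a given parameter.

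After CDB, the closest work is that of Lin et al. (2020). They use negative dependence to compare generating functions for integrands that are monotone in $|\mathbf w^\top\mathbf z|$. The cosine is not monotone, so they split it into two parts. This gives exponential bounds for all radial kernels, but not the strict improvement over independent sampling. Choromanski et al. (2021) obtain a strict improvement of the upper tail for power series with nonnegative coefficients, a class that also excludes the cosine. Mahabadi et al. (2026) bound generating functions of Fastfood features by Brascamp–Lieb inequalities, at the cost of a factor in the exponent.

We keep CDB's reduction from matrices to generating functions. Our other tools are classical: the polar decomposition of a Gaussian vector, Lindeberg's replacement of one variable at a time, the symmetrization behind Chebyshev's association inequality, and the unimodality of the wrapped normal law. To our knowledge they have not been combined for this problem before.

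## 3 ORTHOGONAL RANDOM FEATURES

An *RBF kernel* is $K(\mathbf x,\mathbf y)=\phi(\|\mathbf x-\mathbf y\|)$, where $\phi$ is continuous, $\phi(0)=1$, and $K$ is positive definite on $\mathbb R^n$ for every $n$. By Schoenberg's theorem (1938), $\phi(z)=\mathbb E\,e^{-S^2z^2/2}$ for some random variable $S\ge0$ whose law does not depend on $n$. Equivalently,

$$K(\mathbf x,\mathbf y)=\mathbb E_{\mathbf w\sim\mu_n}\cos(\mathbf w^\top(\mathbf x-\mathbf y)),$$

where $\mu_n$ is the law of $S\mathbf g$ and $\mathbf g\sim\mathcal N(0,\mathbf I_n)$ is independent of $S$. The constant kernel is estimated without error, so we assume throughout that $\mathbb P[S>0]>0$.

Given $\mathbf w_1,\dots,\mathbf w_m$, the $2m$ features $m^{-1/2}\cos(\mathbf w_k^\top\mathbf x)$ and $m^{-1/2}\sin(\mathbf w_k^\top\mathbf x)$ produce the estimator

$$\widehat K(\mathbf x,\mathbf y)=\frac1m\sum_{k=1}^m\cos(\mathbf w_k^\top(\mathbf x-\mathbf y)).$$

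The *independent* sampler draws the $\mathbf w_k$ i.i.d. from $\mu_n$. The *orthogonal* sampler, called continuous-orthogonal in CDB, draws $m/l$ independent blocks of $l\le n$ vectors. The directions in a block are $l$ rows of a uniformly random orthogonal matrix. The lengths are i.i.d. copies of $\|\mathbf w\|$, $\mathbf w\sim\mu_n$, independent of the directions. Both samplers have marginals $\mu_n$.

For a vector $\mathbf z$ of length $z$, the generating function of one block is

$$M(t,z)=\mathbb E\exp\Big(t\sum_{k=1}^l\cos(\mathbf w_k^\top\mathbf z)\Big).$$

We write $M_{\rm iid}$ or $M_{\rm ort}$ according to the sampler. Only $M_{\rm ort}$ depends on $n$.

## 4 THE THEORY OF ORTHOGONAL KERNEL RIDGE REGRESSION

Let $\mathbf K$ and $\widehat{\mathbf K}$ be the exact and estimated kernel matrices of $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^n$, and put $z_{ij}=\|\mathbf x_i-\mathbf x_j\|$. For $\lambda>0$, let $\sigma_{\min}$ be the smallest eigenvalue of $\mathbf K+\lambda N\mathbf I$.

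**Definition 1.** The *spectral error* $\widehat\Delta$ is the least $\Delta\ge0$ such that

$$(1-\Delta)(\mathbf K+\lambda N\mathbf I)\preceq\widehat{\mathbf K}+\lambda N\mathbf I\preceq(1+\Delta)(\mathbf K+\lambda N\mathbf I).$$

This error controls the risk of KRR. Suppose the labels are $f^*(\mathbf x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and let $\widehat f$ be the KRR estimator with kernel $\widehat K$ and ridge $\lambda N$. Its risk $\mathcal R(\widehat f)$ is the expectation over the noise of $N^{-1}\sum_i(\widehat f(\mathbf x_i)-f^*(\mathbf x_i))^2$. With $\mathbf f=(f^*(\mathbf x_i))_{i\le N}$, set

$$\bar{\mathcal R}=\lambda\,\mathbf f^\top(\mathbf K+\lambda N\mathbf I)^{-1}\mathbf f+\frac{\sigma^2}{N}\operatorname{Tr}\big(\mathbf K(\mathbf K+\lambda N\mathbf I)^{-1}\big).$$

The following known result is needed only for Theorem 3.

**Theorem 1** (Avron et al., 2017). *If $\|\mathbf K\|_2\ge1$ and $\widehat\Delta\le\Delta<1$, then*

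$$\mathcal R(\widehat f)\le\frac{\bar{\mathcal R}}{1-\Delta}+\frac{\Delta}{1+\Delta}\cdot\frac{\operatorname{rank}(\widehat{\mathbf K})}{N}\,\sigma^2 .$$

### 4.1 THE ADVANTAGE OF ORTHOGONAL FEATURES

We work under the hypotheses of CDB. The block size $l\ge2$ is fixed, the data lie in a ball of fixed radius $r$ (the standing assumption of their appendix), and the kernel is smooth in the following sense.

**Definition 2.** An RBF kernel is *smooth* if there is a nonincreasing function $h$ tending to $0$ such that, for all $n\ge2$ and $k\ge1$,

$$\mathbb E_{\mathbf w\sim\mu_n}\|\mathbf w\|^k\le(n-1)(n+1)\cdots(n+2k-3)\,k!\,h(k)^k.$$

We use only one consequence, obtained by taking $n=2$: all moments of $S$ are finite.

Call $C>0$ *admissible* if

$$\mathbb E_{\mathbf w\sim\mu_n}e^{t(\cos(\mathbf w^\top\mathbf z)-\phi(z))}\le e^{t^2/(4C)}\qquad\text{for all }t\in\mathbb R,\ z\le2r.\tag{1}$$

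This condition does not depend on $n$. Hoeffding's lemma (1963) states that $\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{t^2/2}$ whenever $|Z|\le1$, so the universal constant $C=1/2$ is always admissible.

**Theorem 2** (spectral approximation). *Fix a smooth RBF kernel, $l\ge2$, $r>0$ and an admissible $C$, for instance $C=1/2$. There are $c>0$ and $n_0$, depending only on these, with the following property. For every dataset in a ball of radius $r$ in $\mathbb R^n$, every multiple $m$ of $l$, and all $\lambda,a>0$,*

$$\mathbb P[\widehat\Delta_{\rm iid}>a]\le p^{\rm iid}_{N,m}\Big(\frac{a\sigma_{\min}}N\Big),\qquad p^{\rm iid}_{N,m}(x)=N^2e^{-Cmx^2},\tag{2}$$

*and, if $n\ge n_0$,*

$$\mathbb P[\widehat\Delta_{\rm ort}>a]\le p^{\rm ort}_{N,m}\Big(\frac{a\sigma_{\min}}N\Big),\qquad p^{\rm ort}_{N,m}(x)=\sum_{i\ne j}e^{-(C+cz_{ij}^4/n)\,mx^2}<p^{\rm iid}_{N,m}(x).\tag{3}$$

*Moreover, for every $T>0$ there are $b>0$ and $n_1$, depending only on $\phi,l,r,T$, such that*

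$$M_{\rm ort}(t,z)\le e^{-bt^2z^4/n}\,M_{\rm iid}(t,z)\qquad\text{for all }n\ge n_1,\ |t|\le T,\ 0\le z\le2r.\tag{4}$$

Statements (2) and (3) give Theorem 2 of CDB, and (4) strengthens their key Lemma 3. The gain does not come from slack in (2). Every pair of distinct points receives a strictly better exponent, even when $C$ is the best admissible constant, and (4) improves on the exact generating function of the independent sampler.

The risk bound of CDB follows as in their paper. We state it for a feature map with $2m$ coordinates.

**Theorem 3.** *In the setting of Theorem 2, let $n\ge n_0$ and $s>\bar{\mathcal R}+m\sigma^2/N$, and put $a_s=1-\bar{\mathcal R}/(s-m\sigma^2/N)$. Then $\mathbb P[\mathcal R(\widehat f)>s]$ is at most $p^{\rm iid}_{N,m}(a_s\sigma_{\min}/N)$ for independent features, and at most $p^{\rm ort}_{N,m}(a_s\sigma_{\min}/N)$ for orthogonal features.*

## 5 CONCLUSIONS

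Seen along one direction, independent sampling is orthogonal sampling with a shared length. The fluctuations of that length have variance of order $1/n$ and move all the features of a block together. Orthogonal sampling removes this common fluctuation, which accounts for both the sign and the size of the gain in Theorem 2. Like CDB, we keep the block size fixed, and we make no claim about blocks that grow with $n$.

## REFERENCES

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017. arXiv:1804.09893.

K. Choromanski, C. Downey, and B. Boots. Initialization matters: Orthogonal predictive state recurrent neural networks. In *ICLR*, 2018.

K. Choromanski, M. Rowland, T. Sarlos, V. Sindhwani, R. Turner, and A. Weller. The geometry of random features. In *AISTATS*, 2018.

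K. Choromanski, V. Likhosherstov, D. Dohan, et al. Rethinking attention with Performers. In *ICLR*, 2021. arXiv:2009.14794.

N. Demni and H. Kadri. Orthogonal random features: Explicit forms and sharp inequalities. *TMLR*, 2024. arXiv:2310.07370.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

H. Lin, H. Chen, T. Zhang, C. Laroche, and K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. In *NeurIPS*, 2020. arXiv:2005.13590.

S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

I. Reid, K. Choromanski, V. Likhosherstov, and A. Weller. Simplex random features. In *ICML*, 2023. arXiv:2301.13856.

I. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

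E. Whittaker and G. Watson. *A Course of Modern Analysis*. Cambridge University Press, 4th edition, 1927.

F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice, and S. Kumar. Orthogonal random features. In *NIPS*, 2016. arXiv:1610.09072.

# APPENDIX

## 6 PROOF OF THEOREM 2

We first reduce the theorem to the comparison of generating functions, following CDB.

**Lemma 1.** *Statement (2) holds, and (4) implies (3).*

*Proof.* Put $x=a\sigma_{\min}/N$. If every entry of $\widehat{\mathbf K}-\mathbf K$ has absolute value at most $x$, then $\|\widehat{\mathbf K}-\mathbf K\|_2\le Nx=a\sigma_{\min}$, and so $\widehat\Delta\le a$. The entries lie in $[-2,2]$, so we may assume $x\le2$. The diagonal entries vanish. The union bound, Markov's inequality and the independence of the blocks give, for $t>0$,

$$\mathbb P[\widehat\Delta>a]\le\sum_{i<j}\sum_{\pm}e^{-mtx}\Big(e^{\mp lt\phi(z_{ij})}M(\pm t,z_{ij})\Big)^{m/l}.$$

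Take $t=2Cx$. For independent features, (1) bounds each of the $N(N-1)$ terms by $e^{-Cmx^2}$. For orthogonal features, (4) with $T=4C$ multiplies this bound by $e^{-cz_{ij}^4mx^2/n}$, where $c=4C^2b/l$. ∎

It remains to prove (4). Take the following independent random variables:

- $\boldsymbol\theta$, uniform on the unit sphere of $\mathbb R^n$;
- $S_1,\dots,S_l$, copies of $S$;
- $U,U_1,\dots,U_l$, each distributed as $\chi^2_n/n$.

Put $Y_i=\sqrt n\,\theta_iS_i$ and $f_i(u)=\exp\big(t\cos(zY_i\sqrt u)\big)$.

**Lemma 2** (one length or many).

$$M_{\rm iid}=\mathbb E\prod_{i=1}^lf_i(U),\qquad M_{\rm ort}=\mathbb E\prod_{i=1}^lf_i(U_i).$$

*Proof.* For independent features, $(\mathbf w_i^\top\mathbf z)_{i\le l}$ has the law of $(zS_ig_i)_{i\le l}$ with $\mathbf g\sim\mathcal N(0,\mathbf I_n)$, and $\mathbf g$ has the law of $\sqrt{nU}\,\boldsymbol\theta$. For orthogonal features, the random orthogonal matrix sends $\mathbf z$ to a vector distributed as $z\boldsymbol\theta$, and the lengths are distributed as $S_i\sqrt{nU_i}$. ∎

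Let $X=Sg$, with $g\sim\mathcal N(0,1)$ independent of $S$. Write $\operatorname{sinc}y=(\sin y)/y$, with $\operatorname{sinc}0=1$, and define

$$\psi(t,z)=\mathbb E\,e^{t\cos(zX)}>0,\qquad\kappa(t,z)=\mathbb E\big[X^2\operatorname{sinc}(zX)\,e^{t\cos(zX)}\big].$$

**Lemma 3.** *Let $n\to\infty$ along any sequence, and let $t\neq0$ and $z>0$ vary with $n$ so that $(t,z)\to(t_*,z_*)\in\mathbb R\times[0,\infty)$. Then*

$$G_n(t,z):=\frac{n\,(M_{\rm iid}-M_{\rm ort})}{t^2z^4}\ \longrightarrow\ \frac{l(l-1)}4\,\kappa(t_*,z_*)^2\,\psi(t_*,z_*)^{l-2}.$$

*Proof.* We change one length at a time. Let

$$A_j=\mathbb E\prod_{i\le j}f_i(U)\prod_{i>j}f_i(U_i).$$

By Lemma 2, $A_1=M_{\rm ort}$ and $A_l=M_{\rm iid}$. Fix $2\le j\le l$, and put $P=f_1\cdots f_{j-1}$ and $Q=\prod_{i>j}f_i(U_i)$. Swapping $U$ and $U_j$ preserves the joint law, so

$$A_j-A_{j-1}=\mathbb E\big[P(U)(f_j(U)-f_j(U_j))Q\big]=\tfrac12\,\mathbb E\big[(P(U)-P(U_j))(f_j(U)-f_j(U_j))Q\big].$$

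Thus $n(A_j-A_{j-1})/(t^2z^4)=\mathbb E[W_nB_n]$, where

$$W_n=\frac n2(U-U_j)^2,\qquad B_n=\frac{P(U)-P(U_j)}{tz^2(U-U_j)}\cdot\frac{f_j(U)-f_j(U_j)}{tz^2(U-U_j)}\cdot Q.$$

The difference $U-U_j$ is an average of $n$ i.i.d. centered variables with second moment $4$ and fourth moment $144$. Hence $\mathbb EW_n=2$ and $\mathbb EW_n^2=12+24/n$.

To find the limit of $B_n$, we put all dimensions on one probability space. Take $\boldsymbol\theta$ to be the direction of $(g_1,\dots,g_n)$ for a fixed i.i.d. standard Gaussian sequence. Take each of $U,U_1,\dots,U_l$ to be the mean of the first $n$ squares of its own independent such sequence. By the strong law, almost surely $U\to1$, $U_i\to1$ and $Y_i\to X_i:=S_ig_i$. We have

$$\frac{f_i'(u)}{tz^2}=-\frac12\,Y_i^2\operatorname{sinc}(zY_i\sqrt u)\,f_i(u).\tag{5}$$

The mean value theorem and the product rule therefore give, almost surely,

$$B_n\to B:=\frac14\sum_{i<j}X_i^2\operatorname{sinc}(z_*X_i)\;X_j^2\operatorname{sinc}(z_*X_j)\prod_{k=1}^le^{t_*\cos(z_*X_k)},$$

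where the sum is over $i$ only.

Formula (5) also gives $|B_n|\le e^{l|t|}(\sum_iY_i^2)^2$. Since $Y_i\sqrt U$ has the law of $X$ and $\mathbb EU^k\ge1$, we have $\mathbb EY_i^{2k}\le\mathbb EX^{2k}<\infty$ for all $k\ge1$. So $B_n$ is bounded in $L^4$, and therefore $B_n\to B$ in $L^2$.

Finally, $B$ is independent of $W_n$, and the $X_i$ are i.i.d. copies of $X$. By Cauchy–Schwarz,

$$\mathbb E[W_nB_n]=2\,\mathbb EB+\mathbb E[W_n(B_n-B)]\ \longrightarrow\ 2\,\mathbb EB=\frac{j-1}2\,\kappa(t_*,z_*)^2\,\psi(t_*,z_*)^{l-2}.$$

Summing over $j=2,\dots,l$ proves the lemma. ∎

**Lemma 4.** *For all $t\in\mathbb R$ and $z\ge0$, we have $\kappa(t,z)>0$.*

*Proof.* First, $\kappa(t,0)=e^t\,\mathbb ES^2>0$. For $z>0$, condition on $S$. It then suffices to show that $\mathbb E[V\sin V\,e^{t\cos V}]>0$ for $V\sim\mathcal N(0,v)$ with $v>0$.

Let $\gamma$ be the density of $V$, and let $\rho(y)=\sum_{k\in\mathbb Z}\gamma(y+2\pi k)$. Since $y\gamma(y)=-v\gamma'(y)$,

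$$\mathbb E[V\sin V\,e^{t\cos V}]=v\int_{-\pi}^{\pi}\big(-\rho'(y)\sin y\big)\,e^{t\cos y}\,dy.$$

Put $q=e^{-v/2}\in(0,1)$. The Fourier series of $\rho$ and Jacobi's triple product identity (Whittaker & Watson, 1927, §21.3) give

$$2\pi\rho(y)=\sum_{k\in\mathbb Z}q^{k^2}\cos(ky)=\prod_{k\ge1}(1-q^{2k})\big(1+2q^{2k-1}\cos y+q^{4k-2}\big).$$

Each factor is positive and strictly increasing in $\cos y$. So $\rho$ is even and strictly decreasing on $[0,\pi]$. The continuous function $-\rho'(y)\sin y$ is therefore nonnegative and not identically zero, and the integral is positive. ∎

*Proof of (4).* There is $\beta>0$ such that, for all large $n$, $G_n(t,z)\ge\beta$ whenever $0<|t|\le T$ and $0<z\le2r$. Otherwise compactness would give a sequence of dimensions and a convergent sequence of points $(t,z)$ along which $\limsup G_n\le0$, contradicting Lemmas 3 and 4.

Put $b=\beta e^{-lT}$. Since $M_{\rm iid}\le e^{lT}$,

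$$M_{\rm ort}\le M_{\rm iid}-\frac{\beta t^2z^4}n\le\Big(1-\frac{bt^2z^4}n\Big)M_{\rm iid}\le e^{-bt^2z^4/n}M_{\rm iid}.$$

If $tz=0$, the two generating functions are equal. This proves (4), and with Lemma 1 it proves Theorem 2. ∎

The next two remarks concern the role of the ball. Neither is used above.

**Remark 1.** The ball cannot be removed from (4). Take $S=1$, $l=2$ and $n$ divisible by $4$. In an orthogonal block, the vectors $\mathbf w_1\pm\mathbf w_2$ are isotropic with squared length distributed as $\chi^2_{2n}$. Their moments and Kummer's transformation give

$$\mathbb E[\cos(\mathbf w_1^\top\mathbf z)\cos(\mathbf w_2^\top\mathbf z)]={}_1F_1\big(n;\tfrac n2;-\tfrac{z^2}2\big)=e^{-z^2/2}\,{}_1F_1\big(-\tfrac n2;\tfrac n2;\tfrac{z^2}2\big)$$

(compare Reid et al., 2023). The last factor is a polynomial with positive leading coefficient. For large $z$ the expectation thus exceeds its independent value $e^{-z^2}$, and then $M_{\rm ort}>M_{\rm iid}$ for small $t\ne0$.

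**Remark 2.** The statement in the main text of CDB omits the ball and leaves $C$ unspecified. That reading is also true, even without smoothness, because one may leave slack in $C$.

The density of $\sqrt n(\theta_1,\dots,\theta_l)$ is proportional to $(1-\|\mathbf y\|^2/n)_+^{(n-l-2)/2}$, and it converges locally uniformly to the standard Gaussian density. Condition on the $U_i$, which tend to $1$, and apply Scheffé's lemma. This shows that $(\sqrt{nU_i}\,\theta_i)_{i\le l}$ is within total variation distance $\varepsilon_n\to0$ of a standard Gaussian vector.

The centered block sum $Z=\sum_{k\le l}\cos(\mathbf w_k^\top\mathbf z)-l\phi(z)$ has mean zero under both samplers. It satisfies $0\le e^{tZ}-1-tZ\le2l^2e^{4l}t^2$ for $|t|\le2$. So once $n$ is large in terms of $l$ alone,

$$\mathbb E_{\rm ort}\,e^{tZ}\le e^{lt^2/2}+2l^2e^{4l}\varepsilon_nt^2\le e^{2lt^2/3}\qquad\text{for all }z\text{ and all }|t|\le2.$$

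The proof of Lemma 1 with $t=x$ now gives $p^{\rm ort}_{N,m}(x)=N^2e^{-mx^2/3}$ for arbitrary data. This is strictly below the valid choice $p^{\rm iid}_{N,m}(x)=N^2e^{-mx^2/4}$. Unlike (4), this argument shows no actual advantage of orthogonality.

## 7 PROOF OF THEOREM 3

The matrix $\mathbf K$ has unit diagonal, so $\|\mathbf K\|_2\ge1$. Also $\operatorname{rank}(\widehat{\mathbf K})\le2m$ and $0<a_s<1$. On the event $\widehat\Delta\le a_s$, Theorem 1 gives

$$\mathcal R(\widehat f)\le\frac{\bar{\mathcal R}}{1-a_s}+\frac{m\sigma^2}N=s.$$

Theorem 2 with $a=a_s$ bounds the probability of the complementary event. ∎
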